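# How many datasets does integrative sparse PCA need? Exact selection thresholds for weak spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrative sparse PCA (iSPCA; Fang, Fan, Zhang and Ma, 2018) fits a rank-one matrix to each of $M$ datasets and links the fits by a composite penalty. Its theory covers signals that are strong enough for each dataset alone. We determine how far adding datasets extends it to weaker signals. We study global minimizers without contrasted penalties. The model is Gaussian, with $d$ variables, $n$ observations per dataset, spike $\lambda$, and a common set of $s=\lfloor d^\beta\rfloor$ nonzero loadings of equal magnitude.

For fixed $n\ge2$ and $\lambda=d^\alpha$, we find the exact threshold for selection with $o(s)$ errors under the best tuning. It is $M=4s^2\ln(d/s)/\lambda^2$ if $0<\alpha<\beta/2$, and $n^2$ times smaller if $\beta/2<\alpha<\beta$. The first threshold does not depend on $n$, and it is $n$ times the threshold for ranking variables by sample variance. For $n\to\infty$, $n\le s/4$ and spikes below the BBP threshold, we compute the limiting false discovery rate of the size-constrained criterion. The loss is then of order $n^{2/3}$, with a constant given by the Tracy–Widom variance. Finally, if $n=o(\ln d)$ and $\lambda=o(s)$, the recommended outer penalty parameter is inconsistent for every polynomially growing $M$.

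*AMS subject classifications:* 62H25, 60B20

*Keywords:* Composite MCP; Integrative analysis; Lower bound; Sparse PCA; Tracy–Widom law

## 1. Introduction

In many high-dimensional studies the sample is too small for principal component analysis (PCA) to be reliable, even when the loadings are sparse. See [13,20,21] for sparse PCA and its properties in a single dataset. When several comparable studies exist, it is natural to analyze them together. Fang, Fan, Zhang and Ma [11] proposed iSPCA for this purpose. It adds up the rank-one least squares criteria of the datasets and selects variables with the composite minimax concave penalty (MCP) of [7].

The consistency theory in [11] imposes its conditions on each dataset separately. For a spike $d^\alpha$ and $d^\beta$ loadings of equal magnitude, it needs $\alpha>\beta$, whatever the number of datasets. The simulations in [11] include a dataset with $\alpha\le\beta$ and report true positive and false discovery rates. This raises the question of how many datasets iSPCA needs to identify the relevant variables when every dataset has $\alpha<\beta$.

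Later work on multi-dataset PCA gives sufficient conditions for support recovery by a pooled convex relaxation [4] and minimax rates for related eigenspaces [16]. It also identifies limitations of spectral methods for shared subspaces [1,23]. Lower bounds that hold over all tunings of a separable penalty are known in regression [24]. The closest antecedent of our findings is [18]. It shows that below the Baik–Ben Arous–Péché (BBP) threshold [3], the largest eigenvalue of one dataset has asymptotically trivial power, although other statistics do not. With many datasets, the vanishing information in each largest eigenvalue accumulates, and its exact size matters. We are not aware of an earlier lower bound or exact threshold for the iSPCA criterion.

This study makes three contributions.

- For fixed $n$, we give matching upper and lower bounds, including the constant, on the number of datasets that iSPCA needs. Relative to variance screening, it loses a factor of $n$ when $\alpha<\beta/2$ and gains a factor of $n$ when $\alpha>\beta/2$.
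- For growing $n$ below the BBP threshold, we obtain the whole limiting false discovery curve of the size-constrained criterion. The curve has a jump exactly when the spike exceeds one quarter of the BBP threshold.
- For $n=o(\ln d)$, we show that the outer penalty parameter recommended in [11] prevents consistent selection in this range.

These results concern global minimizers of the criterion without contrasted penalties. They are limits of that criterion, not of all procedures.

Section 2 describes the setting and states the results. Section 3 evaluates the limiting formulas, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Methods

### 2.1. Data and notation

There are $M$ independent $d\times n$ data matrices $X^{(1)},\dots,X^{(M)}$, which share a set $A$ of $s$ relevant variables. This is the homogeneity structure of [11]. Limits are taken as $d\to\infty$. With $\lambda$ the spike defined in Condition 1 below, write
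$$L=\ln(d/s),\qquad r=\sqrt{n/s},\qquad \omega=\lambda r .$$
The BBP threshold of a single dataset restricted to $A$ is $\omega=1$.

For a set $T$ of variables, let $X_T^{(m)}$ consist of the rows in $T$. Put $\mathrm{TPR}(T)=|T\cap A|/s$ and $\mathrm{FDR}(T)=|T\setminus A|/\max(|T|,1)$. A selected set is *consistent* if its TPR tends to 1 and its FDR tends to 0 in probability.

### 2.2. iSPCA and its size-constrained version

Let $\rho(t;\mu,a)=\mu\int_0^t\{1-y/(\mu a)\}_+\,dy$ be the MCP. The iSPCA criterion is
$$\sum_{m=1}^M\frac1{2n}\|X^{(m)}-\breve u^{(m)}\tilde v^{(m)\top}\|_F^2+\sum_{i=1}^d\rho\Big(\sum_{m=1}^M\rho(|\breve u_i^{(m)}|;\mu_1,a);1,b\Big),\qquad \|\tilde v^{(m)}\|=1. \tag{1}$$
Let $\hat T$ be the set of variables that have a nonzero loading in some dataset at a global minimizer of (1).

A *tuning rule* chooses $(\mu_1,a,b)$ from a deterministic set of at most $e^s$ positive triples. The choice may depend in any way on the data and on the true parameters. Cross-validation over a grid is an example.

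We also consider the estimator that knows $s$ and replaces the penalty by the constraint that $s$ variables are used. Let $\ell(Y)$ be the largest eigenvalue of $Y^\top Y$. This estimator selects
$$\hat T_0=\underset{|T|=s}{\operatorname{argmax}}\;F(T),\qquad F(T)=\sum_{m=1}^M\ell\big(X_T^{(m)}\big). \tag{2}$$

### 2.3. A benchmark

Variance screening, in the spirit of [13], selects the $s$ variables with the largest sums of squares over all datasets. We compare thresholds with
$$M_{\rm var}=\frac{4s^2L}{n\lambda^2}.$$

### 2.4. Statistical properties

We use the following conditions.

**Condition 1.** The $n\ge2$ columns of $X^{(m)}$ are iid $\mathcal N(0,I_d+\lambda u^{(m)}u^{(m)\top})$ with $\lambda>0$. Here $|u_i^{(m)}|=s^{-1/2}$ for $i\in A$, and $u^{(m)}_i=0$ otherwise. Moreover, $s=|A|=\lfloor d^\beta\rfloor$ with $\beta\in(0,1)$.

**Condition 2.** $d^c\le M\le d^{1/c}$ for some constant $c>0$.

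**Condition 3.** $n$ is fixed, and $\lambda=d^\alpha$ with $0<\alpha<\beta$ and $\alpha\ne\beta/2$.

**Condition 4.** $n\to\infty$, $n\le s/4$, and $\omega\to\omega_0\in[0,1)$.

Condition 1 is Scenario I of [11], except that the signs of the loadings may differ across datasets. Condition 3 is the asymptotic framework of [11,20], with a weaker spike. Condition 4 lets the sample size grow while each dataset stays below the BBP threshold.

The behavior of the benchmark is a standard chi-square calculation.

**Proposition 1.** *Suppose that Condition 1 holds, $\lambda=o(s)$, and $M/M_{\rm var}\to x\in(0,\infty]$. Variance screening is consistent if $x>1$, and its TPR tends to 0 in probability if $x<1$.*

**Theorem 1.** *Suppose that Conditions 1 and 3 hold. Define*
$$M_c=\begin{cases}4s^2L/\lambda^2=nM_{\rm var}, & \alpha<\beta/2,\\ 4s^2L/(n^2\lambda^2)=M_{\rm var}/n, & \alpha>\beta/2,\end{cases}$$
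*and let $M/M_c\to x\in(0,\infty)$.*

*(i) If $x>1$, then $\hat T_0$ is consistent. So is $\hat T$, for a deterministic tuning that depends on $(d,s,n,M,\lambda)$.*

*(ii) If $x<1$, then $\hat T_0$ is not consistent, and no tuning rule makes $\hat T$ consistent.*

Criterion (1) sees a variable only through one projection $X_i^{(m)}\tilde v^{(m)}$ per dataset. When $\alpha<\beta/2$, the fitted direction $\tilde v^{(m)}$ is driven by noise, and iSPCA has the threshold that variance screening would have with *one* observation per dataset. When $\alpha>\beta/2$, this direction can align with the principal component scores, and the threshold falls by a factor of $n^2$.

For growing $n$, let $V\approx1.608$ be the variance of the real Tracy–Widom law, and set
$$M_0=\frac V8\Big\{\frac n{(1+r)^2}\Big\}^{2/3}M_{\rm var},\qquad x_c=\begin{cases}1,&\omega_0\le1/4,\\ 16\,\omega_0(1-\sqrt{\omega_0})^2,&\omega_0>1/4.\end{cases}$$

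**Theorem 2.** *Suppose that Conditions 1 and 4 hold and $M/M_0\to x\in(0,\infty]$.*

*(i) If $x\ne x_c$, then $\mathrm{TPR}(\hat T_0)=1-\mathrm{FDR}(\hat T_0)\to p^*$ in probability. Here $p^*=0$ if $x<x_c$, and $p^*=1$ if $x=\infty$. If $x_c<x<\infty$, then $p^*$ is the largest root in $(0,1)$ of*
$$(1-\omega_0p)^4=x(1-p). \tag{3}$$

*(ii) If $x<\infty$, $n=o(\ln d)$ and Condition 2 holds, then no tuning rule makes $\hat T$ consistent.*

For $\omega_0=0$ the limiting FDR is simply $\min(1,1/x)$. If $\omega_0\le1/4$, then $p^*$ leaves zero continuously at $x_c$. If $\omega_0>1/4$, it jumps from zero to $(2\sqrt{\omega_0}-1)/\omega_0$. For $x<x_c$, the best rank-one fit selects almost nothing but noise. Yet variance screening is already consistent with a fraction of order $n^{-2/3}$ of the same datasets.

The tuning in Theorem 1(i) lets the outer penalty saturate. The choice $b=Ma\mu_1^2/2$ used in [7,11] does not allow this.

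**Theorem 3.** *Suppose that Conditions 1 and 2 hold, $n=o(\ln d)$ and $\lambda=o(s)$. For every tuning rule with $b\ge Ma\mu_1^2/2$,*
$$\mathrm{TPR}(\hat T)\,\mathbf 1(|\hat T|\le2s)\to0\quad\text{in probability.}$$

With such a $b$, the composite penalty lies between one half and the whole of the sum of the inner penalties. Sharing a variable across datasets therefore earns a discount of at most one half, however large $M$ is.

## 3. Numerical illustration

Table 1 evaluates the formulas of Theorem 2. Its entries are limits, not simulation results. They show that the transition becomes more abrupt as the spike approaches the BBP threshold.

**Table 1.** Limiting behavior of $\hat T_0$, with $x=\lim M/M_0$.

| $\omega_0$ | $x_c$ | FDR just above $x_c$ | $x$ needed for FDR $\le0.05$ |
|---|---|---|---|
| 0 | 1 | 1 | 20 |
| 0.25 | 1 | 1 | 6.76 |
| 0.50 | 0.686 | 0.172 | 1.52 |
| 0.75 | 0.215 | 0.024 | just above 0.215 |

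## 4. Discussion

Adding datasets can make iSPCA consistent for selection below the range covered in [11]. For fixed $n$, Theorem 1 gives the exact price. When $\alpha<\beta/2$, this price is $n$ times that of a simple alternative, and neither tuning nor exact optimization can lower it. An improvement would need a different criterion, for example one that also uses the sample variances.

Several cases remain open:

- We have not treated the contrasted penalties of [11], which use additional information when signs or magnitudes are shared.
- We have not treated the boundary $\alpha=\beta/2$, or the local solutions returned by the alternating algorithm.
- The results for the penalized criterion need $n=o(\ln d)$, although Theorem 2(i) does not.

## Appendix

### A.1. Preliminaries

Throughout, $c$ and $C$ are positive constants, "whp" means with probability tending to one, and $\|\cdot\|_\psi$ is the subexponential norm. Let $Z$ be a $q\times n$ standard Gaussian matrix with $q\ge n$. Put
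$$E_q=(\sqrt q+\sqrt n)^2,\qquad \sigma_q=(\sqrt q+\sqrt n)(q^{-1/2}+n^{-1/2})^{1/3}\asymp q^{1/2}n^{-1/6}.$$
We use four known facts.

**(F1)** The singular values of $Z$ are 1-Lipschitz functions of $Z$. They all lie within $\sqrt n+y$ of $\sqrt q$ with probability at least $1-2e^{-y^2/2}$. Also $E\ell(Z)\le E_q+1$. See [10].

**(F2)** $\|\ell(Z)-E_q\|_\psi\le C\sigma_q$. Indeed, [15, Theorem 2] gives $P(|\ell(Z)-E_q|\ge y\sigma_q)\le Ce^{-cy}$ for $1\le y\le E_q/\sigma_q$, and (F1) covers larger $y$. If $n\to\infty$, then $\{\ell(Z)-E_q\}/\sigma_q$ converges to the real Tracy–Widom law [19, Theorem 1.4]. Hence $\operatorname{Var}\ell(Z)=\{V+o(1)\}\sigma_q^2$.

**(F3)** Let $n\to\infty$ and $\sqrt{n/q}\to r_0<1$. The empirical spectral distribution of $(Z^\top Z-qI)/\sqrt{nq}$ converges in probability to a law $\mathcal M$ on $[r_0-2,r_0+2]$ with positive density in the interior [2,17]. This law satisfies $\int(r_0+2-y)^{-1}d\mathcal M(y)=1/(1+r_0)$.

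**(F4)** $P(|\chi_N^2-N|>2\sqrt{Nh}+2h)\le2e^{-h}$, see [14]. If $\delta\to0$ and $N\delta^2\to\infty$, then $P\{\chi^2_N\ge N(1+\delta)\}=\exp[-\{1+o(1)\}N\delta^2/4]$.

Let $T$ contain $q$ variables, of which $k$ are relevant. Whitening and rotating the relevant rows gives
$$\ell(X_T^{(m)})=\ell(Z)+\Delta(\lambda k/s),\qquad \Delta(t)=\lambda_{\max}(Z^\top Z+tzz^\top)-\ell(Z), \tag{4}$$
where $z^\top$ is the first row of $Z$. The relevant rows of $X_T^{(m)}$ generate the same $\sigma$-field as the first $k$ rows of $Z$.

Define
$$F^*(k,j)=\max\{F(T):|T\cap A|=k,\ |T\setminus A|=j\}.$$
The proofs determine $F^*$ and then maximize over the overlap $k$. Such overlap profiles have been used for other planted models, for example in [12].

### A.2. The effect of a weak spike

The amplification factor in Lemma 1(a) agrees with the eigenvector results of [5]. We need convergence of the mean and exponential tails for all aspect ratios, so we give a direct proof. In this subsection $r=\sqrt{n/q}$.

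**Lemma 1.** *(a) Let $n\to\infty$ and $n\le q/2$, and fix $\bar w<1$. Uniformly in $0<t\le\bar w/r$,*
$$\|\Delta(t)\|_\psi\le C/r,\qquad E\Delta(t)=\{1+o(1)\}\frac{(1+r)^2t}{1-rt}.$$
*(b) Let $n\ge2$ be fixed, $q\to\infty$ and $t=o(\sqrt q)$. Then $\|\Delta(t)\|_\psi=o(\sqrt q)$ and $E\Delta(t)=\{1+o(1)\}t$.*

*In both cases $\|\Delta(t)\|_\psi=o(\sigma_q)$.*

**Proof.** (a) Let $\ell_1>\dots>\ell_n$ be the eigenvalues of $W=Z^\top Z-zz^\top$, and let $g_1,\dots,g_n$ be the coordinates of $z$ in its eigenbasis. The $g_j$ are iid $\mathcal N(0,1)$ and independent of $W$. For $h>0$ put
$$J(h)=\sum_{j\ge2}\frac1{h+\ell_1-\ell_j},\qquad Q(h)=\sum_{j\ge1}\frac{g_j^2}{h+\ell_1-\ell_j},\qquad J_*=\frac r{1+r}.$$
Let $\xi(\kappa)=\lambda_{\max}(W+\kappa zz^\top)-\ell_1$. Then $\xi(\kappa)>h$ if and only if $Q(h)>1/\kappa$. Also $\Delta(t)=\xi(1+t)-\xi(1)$.

Given $\ell_2,\dots,\ell_n$, the density of $\ell_1$ is $\varphi(y)\propto y^\nu e^{-y/2}\prod_{j\ge2}(y-\ell_j)$ on $y>\ell_2$, where $\nu=(q-n-2)/2\ge0$. We have $E\{\varphi(\ell_1+h)/\varphi(\ell_1)\}\le1$. Since $\ln\varphi$ is concave, this gives
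$$E\exp\big[h\{J(h)+\nu/(\ell_1+h)-1/2\}\big]\le1. \tag{5}$$
Direct calculation shows that, for $y\ge0$,
$$1/2-\nu/(E_q+y)\le J_*+1/q+y/(2q). \tag{6}$$

*Tails.* Let $\varepsilon=(1-\bar w)/20$ and $1\le\kappa\le1+\bar w/r$. Then $1/\kappa\ge J_*+5\varepsilon r$. By (F1), $\ell_1\le E_q+\varepsilon\sqrt{nq}$ outside an event of probability $Ce^{-cn}$.

Let $1/(\varepsilon r)\le h\le\varepsilon\sqrt{nq}$, so that $rh\le n$. By (5), (6) and Markov's inequality,
$$P\{J(h)>J_*+3\varepsilon r\}\le e^{-\varepsilon rh}+Ce^{-cn}\le Ce^{-crh}.$$
On the complementary event, condition on $W$. Then $Q(h)$ has mean at most $J_*+4\varepsilon r$, its weights are at most $1/h$, and its squared weights sum to at most $2r/h$. Bernstein's inequality gives
$$P\{\xi(\kappa)>h\}\le Ce^{-crh}.$$
By monotonicity this extends, with other constants, to $h\le8\sqrt{nq}$. For larger $h$ it follows from $\xi(\kappa)\le2\|z\|^2/r$. Thus $\|r\xi(\kappa)\|_\psi\le C$.

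*Means.* Pass to a subsequence on which $r$ converges, and write $r$ also for its limit. Fix $y>0$ and put $h=y/r=o(\sqrt{nq})$. Jensen's inequality in (5), together with (6) and (F1), gives $EJ(h)\le J_*+o(r)$.

For each fixed $\delta>0$, whp $J(h)\ge\sum_{j\ge2}(E_q+\delta\sqrt{nq}-\ell_j)^{-1}$. Applying (F3) and letting $\delta\downarrow0$ gives $J(h)\ge J_*-o_P(r)$. The two bounds imply $J(h)=J_*+o_P(r)$.

The same conclusion holds at $h/2$. Hence
$$\sum_{j\ge2}(h+\ell_1-\ell_j)^{-2}\le\frac2h\{J(h/2)-J(h)\}=o_P(r^2).$$
It follows that $Q(y/r)/r=g_1^2/y+1/(1+r)+o_P(1)$. For fixed $w\in[0,\bar w]$, therefore, $r\xi(1+w/r)$ converges in law to $g_1^2(1+r)(r+w)/(1-w)$. By the tail bound, the means converge too. Subtracting the case $w=0$ gives
$$\frac rw\,E\Delta(w/r)\to\frac{(1+r)^2}{1-w}.$$

The left side is nondecreasing in $w$, because $\Delta$ is convex and $\Delta(0)=0$. Its limit as $w\downarrow0$ is $E(z^\top v_0)^2$, where $v_0$ is the top eigenvector of $Z^\top Z$. By exchangeability of the rows, this equals $E\ell(Z)/q$, which tends to $(1+r)^2$. Monotone functions that converge pointwise to a continuous limit on $[0,\bar w]$ converge uniformly. This proves (a).

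(b) The first claim follows from $0\le\Delta(t)\le t\|z\|^2$. Let $v_t$ be the top eigenvector of $Z^\top Z+tzz^\top$. Then $t(z^\top v_0)^2\le\Delta(t)\le t(z^\top v_t)^2$.

By the central limit theorem, the top eigenvalue gap of $W$ is of exact order $\sqrt q$ in probability, whereas $(1+t)\|z\|^2=o_P(\sqrt q)$. So, up to sign, $v_0$ and $v_t$ are within $o_P(1)$ of the top eigenvector of $W$, which is independent of $z$. Dominated convergence finishes the proof. □

### A.3. The effect of exchanging variables

Sensitivity of the top *eigenvector* to resampling is studied in [6,9,22]. We need the following statement about the top eigenvalue. As in [9], we use Hermite expansions.

**Lemma 2.** *Let $n\to\infty$, $n\le q/2$ and $k\le(1-\varepsilon)q$, with $\varepsilon>0$ fixed. Then $\operatorname{Var}E\{\ell(Z)\mid\text{first }k\text{ rows}\}=o(\sigma_q^2)$.*

**Proof.** Write $\ell(Z)=\sum_{p\ge0}f_p$, where $f_p$ is the Hermite component of degree $p$. Each $f_p$ is invariant under left and right orthogonal transformations. Norms in this proof are in $L^2$.

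*Low degrees.* Fix $p\ge1$. By invariance, $f_p$ is a symmetric polynomial of degree at most $p$ in the singular values $s_1>\dots>s_n$. It is therefore a polynomial in their first $p$ power sums. Consequently,
$$\nabla f_p=\sum_j\pi(s_j)a_jb_j^\top ,$$
where $a_j,b_j$ are the singular vectors and $\pi$ is a random polynomial of degree less than $p$ that does not depend on $j$. Since $\nabla\ell=2s_1a_1b_1^\top$, Gaussian integration by parts gives
$$p\|f_p\|^2=E\sum_j\pi(s_j)^2=2E\{s_1\pi(s_1)\}. \tag{7}$$

Split $\{1,\dots,n\}$ into $2p$ consecutive blocks of nearly equal size. By (F3) and the Gaussian concentration in (F1), the following hold outside an event of probability $Ce^{-cn}$. All the $s_j$ lie in an interval of length $3\sqrt n$, and singular values in different odd-numbered blocks are at least $c\sqrt n$ apart.

In each odd-numbered block, choose the index that minimizes $\pi(s_j)^2$. Lagrange interpolation at these $p$ nodes gives $\pi(s_1)^2\le(C_p/n)\sum_j\pi(s_j)^2$. On the exceptional event, use $\pi(s_1)^2\le\sum_j\pi(s_j)^2$. The Cauchy–Schwarz inequality in (7) now yields
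$$\|f_p\|^2\le C_p\,q/n=o(\sigma_q^2).$$

*High degrees.* Decompose $f_p\ne0$ orthogonally according to its Hermite degrees $(N_1,\dots,N_q)$ in the separate rows. The normalized squared norms of the components define an exchangeable probability distribution, under which $\sum_iN_i=p$. Let $D$ be the number of nonzero $N_i$. Then
$$\|E(f_p\mid\text{first }k\text{ rows})\|^2=\|f_p\|^2\,P(N_i=0\text{ for all }i>k)\le\|f_p\|^2\,E(1-\varepsilon)^D .$$

We claim that, for $t\ge1$,
$$P(N_1=t,N_2=0)\le t^{-1/2}P(N_1+N_2=t). \tag{8}$$
Let $\phi$ be the part of $f_p$ with $N_1+N_2=t$, and let $\phi_0$ be the part with $(N_1,N_2)=(t,0)$. Let $\phi_\vartheta$ be $\phi_0$ composed with the rotation of the first two rows by the angle $\vartheta$.

Since $\phi$ is invariant under these rotations, $\langle\phi,\phi_\vartheta\rangle=\|\phi_0\|^2$. Mehler's formula gives $\langle\phi_\vartheta,\phi_{\vartheta'}\rangle=\cos^t(\vartheta-\vartheta')\|\phi_0\|^2$. The average of $\cos^t$ over the circle is at most $t^{-1/2}$. Averaging over $\vartheta$ and applying the Cauchy–Schwarz inequality proves (8).

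Fix an integer $K\le q/2$. If $D\le K$, there are at least $q/2$ ordered pairs $(i,j)$ with $N_i\ge p/K$ and $N_j=0$. On the other hand, there are always at most $4Kq$ ordered pairs with $N_i+N_j\ge p/K$. Summing (8) over pairs and over $t\ge p/K$ gives $P(D\le K)\le8K^{3/2}p^{-1/2}$.

For any $p_0$, the variance in the lemma is thus at most
$$\sum_{1\le p\le p_0}\|f_p\|^2+\{(1-\varepsilon)^K+8K^{3/2}p_0^{-1/2}\}\operatorname{Var}\ell(Z).$$
Divide by $\sigma_q^2$, and let $n$, then $p_0$, then $K$ tend to infinity. □

### A.4. The maximum at a given overlap

For $|T\cap A|=k$ and $|T\setminus A|=j$, define
$$e(k,j)=E\ell(X_T^{(m)}),\qquad \tau^2(k,j)=E\operatorname{Var}\{\ell(X_T^{(m)})\mid X^{(m)}_{T\cap A}\}.$$
By (4), these quantities do not depend on $m$ or on the choice of $T$. Put $\sigma=\sigma_s$ and $R=\sigma\sqrt{MsL}$.

**Lemma 3.** *Assume Condition 1, and either Condition 4 or Condition 3 with $\alpha<\beta/2$. If $M/(sL)\to\infty$, then uniformly over $0\le k\le s$ and $j\ge0$ with $s/2\le k+j\le2s$,*
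$$F^*(k,j)=Me(k,j)+\tau(k,j)\sqrt{2MjL}+o_P(R).$$

**Proof.** With $q=k+j$ we have $(\lambda k/s)\sqrt{n/q}\le\omega$. Thus (4), (F2) and Lemma 1 give $\|\ell(X_T^{(m)})-e\|_\psi\le C\sigma$.

Write $T=B\cup B'$ with $B\subset A$ and $B'\subset A^c$, and let
$$f_m(B')=\ell(X_T^{(m)})-E\{\ell(X_T^{(m)})\mid X_B^{(m)}\}.$$
The conditional expectation depends only on $B$ and $j$. By Bernstein's inequality and a union bound, its sum over $m$ is $Me+O_P(\sigma\sqrt{Ms})=Me+o_P(R)$, uniformly in $(B,j)$. It remains to study $\sum_mf_m(B')$ for $j\ge1$. The summands are independent and centered, with variance $\tau^2$ and subexponential norm at most $C\sigma$.

*Upper bound.* There are at most $\exp(jL+Cs)$ pairs $(B,B')$. Let $\gamma=h\sqrt{sL/M}/\sigma$ with $h\in[\delta,1/\delta]$ and $\delta>0$ fixed. Then $\ln Ee^{\gamma f_m}\le\gamma^2\tau^2/2+C\gamma^3\sigma^3$. By Chernoff's bound, whp and simultaneously for all $(k,j)$,
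$$\max_{B,B'}\sum_mf_m(B')\le R\Big\{\frac{h\tau^2}{2\sigma^2}+\frac j{sh}+o(1)\Big\}.$$
Choosing the best $h$ for each $(k,j)$ gives the bound $\tau\sqrt{2MjL}+C\delta R$. Now let $\delta\downarrow0$.

*Lower bound.* Fix $B$. Take $j$ disjoint blocks in $A^c$, each of size $N_0=\lfloor(d-s)/(2s)\rfloor$. Restrict $B'$ to sets with one element from each block.

Given $X_B^{(m)}$, the variable $f_m(B')$ is a centered symmetric function of $j$ iid rows. By the Hoeffding decomposition, two such sets with $i$ common elements give a covariance of at most $(i/j)\tau^2$.

Let $\tilde f_m$ be independent centered Gaussian fields with the same covariance as $f_m$. Compare their sum with the field $(M\tau^2/j)^{1/2}\sum_{i\in B'}g_i$, where the $g_i$ are iid $\mathcal N(0,1)$. The Sudakov–Fernique inequality gives
$$E\max_{B'}\sum_m\tilde f_m(B')\ge\{1-o(1)\}\,\tau\sqrt{2MjL}. \tag{9}$$

To transfer (9) to the $f_m$, we use Lindeberg replacement for a smoothed maximum, as in [8]. Take $h=\{M/(sL)\}^{1/6}$ in the definition of $\gamma$, so that $\gamma\sigma\to0$. Put
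$$\Lambda=\gamma^{-1}\ln\sum_{B'}\exp\Big\{\gamma\sum_mf_m(B')\Big\}.$$
This differs from the maximum by at most $j\ln N_0/\gamma\le CR/h=o(R)$.

Let $\langle\cdot\rangle$ denote the average over $B'$ with weights proportional to $\exp\{\gamma\sum_{m'\ne m}f_{m'}(B')\}$. Then $\Lambda$ is the sum of a term that does not involve $f_m$ and $Y_m=\gamma^{-1}\ln\langle e^{\gamma f_m}\rangle$. Taylor's theorem and Jensen's inequality give
$$\Big|Y_m-\langle f_m\rangle-\frac\gamma2\big(\langle f_m^2\rangle-\langle f_m\rangle^2\big)\Big|\le C\gamma^2\langle|f_m|^3e^{\gamma|f_m|}\rangle\langle e^{\gamma|f_m|}\rangle .$$
The weights are independent of $f_m$, so the right side has expectation at most $C\gamma^2\sigma^3$. The same bound holds for $\tilde f_m$, and the expectations of the first- and second-order terms agree for the two fields. Replacing the fields one at a time therefore changes $E\Lambda$ by at most $CM\gamma^2\sigma^3=CR/h$. Hence $E\Lambda\ge\tau\sqrt{2MjL}-o(R)$.

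Finally, Jensen's inequality gives $E(e^{|Y_m|/(C\sigma)}\mid\text{other datasets})\le4$. So the Doob martingale of $\Lambda$ has increments whose conditional subexponential norms are at most $C\sigma$. Bernstein's inequality for martingales gives $P(|\Lambda-E\Lambda|>\delta R)\le2e^{-c\delta^2sL}$ for large $d$. A union bound over the $O(s^2)$ pairs $(k,j)$ completes the proof. □

### A.5. Reduction of the composite MCP to subset selection

**Lemma 4.** *Assume Conditions 1 and 2, $n=o(\ln d)$ and $\lambda=o(s)$. For a global minimizer of (1), put $t_i=\sum_m\rho(|\breve u_i^{(m)}|;\mu_1,a)$ and $K=\{i:t_i>b\}$.*

*(a) For any tuning rule, the following holds whp. If $|\hat T|\le2s$, then $|(\hat T\setminus K)\cap A|=o(s)$ and*
$$F(K)-nb|K|\ge\max_T\{F(T)-nb|T|\}-Cs\ln d. \tag{10}$$

*(b) If $\mu_1=M$ and $a=6$, then whp $\hat T$ maximizes $F(T)-nb|T|$ over all sets $T$.*

**Proof.** Let $x_{im}$ be row $i$ of $X^{(m)}$. Write $y_{im}=x_{im}\tilde v^{(m)}$, $u_{im}=\breve u_i^{(m)}$, $\rho_1=\rho(\cdot;\mu_1,a)$ and $\rho_2=\rho(\cdot;1,b)$. Minimizing (1) is equivalent to maximizing $\sum_ig_i$, where
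$$g_i=\sum_m(2u_{im}y_{im}-u_{im}^2)-2n\rho_2(t_i).$$
Here $t/2\le\rho_2(t)\le t$ on $[0,b]$, and $\rho_2(t)=b/2$ for $t\ge b$.

Taking $u_{im}=y_{im}$ on a set $T$ and zero elsewhere shows that the optimal value is at least $F(T)-nb|T|$. The rows in $K$ contribute at most $F(K)-nb|K|$. So the task is to bound the contribution of the other rows.

Put $\theta=\inf_{u>0}\{u/2+n\rho_1(u)/u\}$. For $0<w\le1$,
$$2uy-u^2-2nw\rho_1(|u|)<0\qquad\text{whenever }u\ne0\text{ and }|y|<w\theta, \tag{11}$$
and the left side is always at most $y^2$.

At an optimum every $g_i$ is nonnegative. If $t_i\le b$, this gives $nt_i\le\sum_m(2u_{im}y_{im}-u_{im}^2)$. Applying (11) with $w=1/4$ yields
$$nt_i\le2\sum_my_{im}^2\,\mathbf 1(|y_{im}|\ge\theta/4). \tag{12}$$

*Step 1: the data.* Choose a constant $\eta>0$ such that $M^{5\eta}\le d/s$ for large $d$. Since $n=o(\ln M)$ and $\lambda=o(s)$, we have $P(\|x_{im}\|^2\ge2c'\ln M)\le M^{-c'+o(1)}$ for each fixed $c'>0$. Call $x_{im}$ *large* if $\|x_{im}\|^2\ge2(1+3\eta)\ln M$. By binomial tail bounds and Markov's inequality, whp:

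- All $\|x_{im}\|^2$ are at most $C\ln M$.
- Each variable has $\|x_{im}\|^2\ge(\ln M)/8$ in at most $M^{0.95}$ datasets.
- Each variable is large in at most $C$ datasets.
- At most $sM^{-\eta}$ variables of $A$ are large in some dataset.

In case (b), $\theta\ge\min(a,n)\mu_1/2\ge M$. So the right side of (12) vanishes, and every row outside $K$ is zero. This proves (b).

*Step 2: a sparse solution forces a large penalty.* For each admissible tuning and each $T$ with $|T|\le2s$, fix a minimizer of (1) among those supported on $T$. Choose it as a measurable function of the rows in $T$. For this minimizer, the $y_{im}$ with $i\notin T\cup A$ are iid $\mathcal N(0,1)$, and there are at least $d/2$ such rows.

The probability that all these rows have $\sum_my_{im}^2<M/2$ is at most $2^{-d/2}$. The probability that all their entries satisfy $y_{im}^2\le2(1+4\eta)\ln M$ is at most $\exp(-sM^{\eta-o(1)})$. There are only $e^{O(sL)}$ choices of tuning and $T$. Hence whp neither event occurs for any choice.

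If some global minimizer has support $T$, then the minimizer fixed above is also global. Each of its zero rows must satisfy $\sum_my_{im}^2\le nb$ and $\max_m|y_{im}|\le\theta$, since otherwise that row could be improved. Thus, whp, $|\hat T|\le2s$ implies
$$nb\ge M/2,\qquad \theta^2\ge2(1+4\eta)\ln M. \tag{13}$$

*Step 3: the rows outside $K$.* By (12), (13) and Step 1, $t_i/b=o(1)$ uniformly over $i\notin K$. On $[0,t_i]$, the slope of $\rho_2$ is at least $w=1-t_i/b=1-o(1)$.

Setting a nonzero $u_{im}$ to zero cannot increase $g_i$. By (11), this forces $|y_{im}|\ge w\theta$, so $x_{im}$ is large. Therefore $|(\hat T\setminus K)\cap A|\le sM^{-\eta}$, and $g_i\le C\ln d$ for each of the at most $2s$ rows in $\hat T\setminus K$. This proves (10). □

### A.6. Proofs of the main results

**Proof of Theorem 3.** Since $\rho_1\le a\mu_1^2/2$, we have $t_i\le b$ for all $i$. So $K$ is empty, and Lemma 4(a) gives the result. □

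The proofs of Theorems 1 and 2 share one argument. In each case we find deterministic centerings $m_q$, a scale $S\gg s\ln d$, and a continuous function $\Phi$ on $[0,1]$ such that
$$\{F^*(k,q-k)-m_q\}/S=\Phi(k/s)+o_P(1). \tag{14}$$
This will hold uniformly over $0\le k\le\min(q,s)$ and $|q-s|\le\varepsilon_ds$, for any sequence $\varepsilon_d\to0$.

Call a random set $K$ *nearly optimal* if $|K|/s\to1$ in probability and whp $F(K)\ge\max_{|T|=|K|}F(T)-Cs\ln d$. By (14), the distance from the TPR of a nearly optimal set to $\operatorname{argmax}\Phi$ tends to 0 in probability. This applies to $\hat T_0$.

Suppose that the assumptions of Lemma 4 hold and $\hat T$ is consistent. Then the set $K$ of that lemma is nearly optimal, and its TPR tends to 1. Hence
$$1\notin\operatorname{argmax}\Phi\quad\Longrightarrow\quad\text{no tuning rule makes }\hat T\text{ consistent.} \tag{15}$$

**Proof of Theorem 1.** Condition 2 holds because $M\asymp d^{2\beta-2\alpha}\ln d$. Put $H=\sqrt{ML}$ and $S=2sH$.

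*The case $\alpha<\beta/2$.* Here $M/(sL)\to\infty$, so Lemma 3 applies, and $R\asymp S$. Let $q/s\to1$ and $k/s\to p$. Lemma 1(b) gives $e(k,q-k)=E\ell(Z)+\lambda\{p+o(1)\}$.

Let $G=(Y+Y^\top)/\sqrt2$, where $Y$ is an $n\times n$ standard Gaussian matrix. Let $G_p$ be built in the same way from a standard Gaussian matrix whose entries have correlation $p$ with those of $Y$.

Apply the central limit theorem separately to the first $k$ rows of $Z$ and to the remaining rows. The normalized sums have bounded fourth moments, and $\Delta$ is negligible by Lemma 1(b). We obtain
$$\tau^2(k,q-k)/s\to\Xi(p)=\tfrac12E\{\lambda_{\max}(G)-\lambda_{\max}(G_p)\}^2 .$$
Thus (14) holds with $m_q=ME\ell(Z)$ and
$$\Phi(p)=\sqrt x\,p+\sqrt{(1-p)\,\Xi(p)/2}.$$

By Mehler's formula, $\Xi(p)=\sum_{i\ge1}w_i(1-p^i)$, where $w_i$ is the squared norm of the degree-$i$ Hermite component of $\lambda_{\max}(G)$. The gradient of $\lambda_{\max}(G)$ with respect to $Y$ is $\sqrt2\,vv^\top$ for a unit vector $v$. Hence $\sum_iiw_i=2$, and $\Xi(p)/(1-p)$ increases to 2 as $p\uparrow1$. Now
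$$\Phi(p)-\Phi(1)=(1-p)\Big[\sqrt{\Xi(p)/\{2(1-p)\}}-\sqrt x\Big].$$
So 1 is the unique maximizer if $x>1$, and it is not a maximizer if $x<1$. This proves the claims for $\hat T_0$, and (15) proves the rest of (ii).

It remains to choose a tuning for $x>1$. Take $\mu_1=M$ and $a=6$, so that Lemma 4(b) applies. We need to control $F(T)$ for every size $q=|T|$.

In (4), $\Delta\le\lambda\|z\|^2$, and $z$ depends only on the rows in $T\cap A$. Since $M\gg s$, (F4) shows that the sum of the $\Delta$ terms over datasets is whp at most $2Mn\lambda=o(M\sqrt s)$ for all $T$.

The square root of the sum of the $\ell(Z)$ terms is a 1-Lipschitz function of a standard Gaussian vector. By a union bound over all $T$, this sum is within $Cq\sqrt{M\ln d}=o(Mq/\sqrt s)$ of its mean.

Finally, $\{E\ell(Z)-q\}/\sqrt q\to c_n=E\lambda_{\max}(G)>0$ as $q\to\infty$. With $nb=M\{1+c_n/(2\sqrt s)\}$, we obtain uniformly in $T$
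$$\frac{F(T)-nbq}{M\sqrt s}=\frac{c_n}2\big\{1-(\sqrt{q/s}-1)^2\big\}+o_P(1)\,(1+q/s).$$
Thus $|\hat T|/s\to1$ in probability. So $\hat T$ is nearly optimal, and hence consistent.

*The case $\alpha>\beta/2$.* Now $L=o(M)$, $M\ln d=o(s)$, and $\lambda nM/s=\{2\sqrt x+o(1)\}H$.

Write $X^{(m)}=\sqrt\lambda\,u^{(m)}w_m^\top+Z^{(m)}$, where $w_m$ and $Z^{(m)}$ are independent and standard Gaussian. Let $T=B\cup B'$ as before, with $|B|=k$ and $|B'|=j$. For unit vectors $v_1,\dots,v_M$,
$$\sum_m\|X_T^{(m)}v_m\|^2=\sum_m\|Z_B^{(m)}v_m\|^2+\sum_m\|Z_{B'}^{(m)}v_m\|^2+\frac{\lambda k}s\sum_m(w_m^\top v_m)^2+O_P(\sqrt{\lambda Ms}). \tag{16}$$
The bound on the cross term is uniform in $T$ and $v$. It follows from the Cauchy–Schwarz inequality, because (F4) gives $\max_B\sum_m\|Z_B^{(m)\top}u_B^{(m)}\|^2=O_P(s)$. This term is $o_P(sH)$.

Take a $d^{-2}$-net for each $v_m$. The product net has $e^{o(s)}$ points, and passing to it changes the first two sums on the right of (16) by $o_P(1)$. Apply (F4) with $h=Cs$ to the first sum and with $h=jL+Cs$ to the second. Whp, uniformly in $T$ and $v$:

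- The first sum is $Mk+o(sH)$.
- The second sum is at most $Mj+2jH+o\{(s+j)H\}$.
- The third term is at most $2\sqrt x\,kH+o(sH)$, with equality when $v_m=w_m/\|w_m\|$.

Hence, whp, for all $k$ and $j$,
$$F^*(k,j)\le M(k+j)+2H(\sqrt x\,k+j)+o\{(s+j)H\}. \tag{17}$$

For $v_m=w_m/\|w_m\|$, the sums $\sum_m(x_{im}v_m)^2$ with $i\notin A$ are iid $\chi_M^2$. By (F4), for each fixed $\varepsilon\in(0,1)$, whp at least $2s$ of them exceed $M+2(1-\varepsilon)H$. So (17) is an equality when $j\le2s$.

Therefore (14) holds with $m_q=Mq$ and $\Phi(p)=\sqrt x\,p+1-p$. This proves the claims for $\hat T_0$, and (15) proves the rest of (ii).

For $x>1$, take $\mu_1=M$, $a=6$ and $nb=M+(1+\sqrt x)H$. By (17),
$$F(T)-nb|T|\le(\sqrt x-1)H(k-j)+o\{(s+j)H\},$$
with equality at $T=A$. By Lemma 4(b), the set $\hat T$ has $k=s-o_P(s)$ and $j=o_P(s)$. □

**Proof of Theorem 2.** Since $x>0$, we have $M/(sL)\to\infty$, so Lemma 3 applies. Let $q/s\to1$ and $k/s\to p$. By Lemma 1(a),
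$$e(k,q-k)=E\ell(Z)+(1+r)^2\lambda\Big\{\frac p{1-\omega_0p}+o(1)\Big\}.$$
If $p<1$, then (4), (F2) and Lemmas 1 and 2 give $\tau^2(k,q-k)=\{V+o(1)\}\sigma^2$. If $p=1$, then $q-k=o(s)$, so the second term in Lemma 3 is $o(R)$.

Since $\sigma^2=sn^{-1/3}(1+r)^{8/3}$, we have
$$\frac{\{M(1+r)^2\lambda\}^2}{2VR^2}=\frac M{4M_0}.$$
For $x<\infty$, (14) therefore holds with $m_q=ME\ell(Z)$, $S=\sqrt{2V}R$ and
$$\Phi(p)=\frac{\sqrt x}2\,\frac p{1-\omega_0p}+\sqrt{1-p}.$$
For $x=\infty$, it holds with $S=M(1+r)^2\lambda$ and $\Phi(p)=p/(1-\omega_0p)$, whose unique maximizer is 1.

Let $x<\infty$. Since $\Phi'(1-)=-\infty$, the point 1 is not a maximizer, and (15) gives (ii).

For $p>0$, put $y=1+\sqrt{1-p}\in[1,2)$. Then $\Phi(p)-\Phi(0)$ has the same sign as
$$\sqrt x-2(1/y-2\omega_0+\omega_0y).$$
The infimum over $y$ of the subtracted term is $\sqrt{x_c}$. It is approached as $y\uparrow2$ if $\omega_0\le1/4$, and attained at $y=\omega_0^{-1/2}$ otherwise. So 0 is the unique maximizer if $x<x_c$, and every maximizer is interior if $x>x_c$.

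The derivative $\Phi'(p)$ has the same sign as $x-(1-\omega_0p)^4/(1-p)$. The last ratio first decreases, on a possibly empty interval, and then increases to infinity. Hence the only interior local maximizer is the largest root of (3). This proves (i). □

**Proof of Proposition 1.** Put $N=Mn$ and $\delta=\lambda/s$, so that $N\delta^2/(4L)\to x$. The sum of squares of an irrelevant variable is $\chi_N^2$, and that of a relevant variable is $(1+\delta)\chi_N^2$.

Fix a small $\varepsilon>0$. By Chebyshev's and Markov's inequalities, all but $o_P(s)$ relevant variables have sums between $N\{1+(1-\varepsilon)\delta\}$ and $N\{1+(1+\varepsilon)\delta\}$. If $x>1$, then by (F4) only $o_P(s)$ irrelevant variables exceed the lower endpoint. If $x<1$, then by (F4) whp more than $s$ irrelevant variables exceed the upper endpoint. The two claims follow. □
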